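\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\Gb}{\bar{\mathcal{G}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{Tight Order Bounds for Discrete-Time Distributed Observers over Jointly Connected Switching Networks and an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed observer normally gives every follower a copy of the $q$-dimensional leader. In this paper, we ask how many states a follower needs to reconstruct an output of the leader over all directed networks of $N$ followers that are jointly connected over windows of $\tau$ steps. We assume that $N$, $\tau$ and the time index are known and that the leader has no decaying modes. The gains may be scheduled by finite-valued tags, which depend only on time and link activity and are not counted in the order. For a common output, we show that the least order lies between $h$ and $27h$, where $h$ is an explicit harmonic sum of observability ranks. For an observable scalar output and $q\ge\tau$, this is $\Theta(\tau(1+\log\min\{N,q/\tau\}))$. For individual $p$-dimensional outputs and $q\ge p\tau$, order $O(\min\{Np\tau,\sqrt{pq\tau}\})$ suffices, and this is optimal up to a constant for cyclic leaders and almost all outputs. Even when every tag entry is counted, $O(\sqrt{pq\tau(1+\log q)})$ numbers suffice. The observers are deadbeat and allow arbitrarily unstable leaders. As an application, we solve the cooperative output regulation problem with controllers of these orders.
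\end{abstract}

\section{Introduction}

A distributed observer supplies each follower of a multi-agent system with the information about the leader that its controller needs, using only exchanges between neighbors. For a leader
\begin{equation}\label{leader}
v(t+1)=Sv(t),\qquad t=0,1,2,\ldots
\end{equation}
with $v\in\RR^q$, this information is typically a low-dimensional signal
\begin{equation}\label{outputs}
y_i(t)=Y_iv(t)\in\RR^p,\qquad i=1,\ldots,N
\end{equation}
such as a reference or a feedforward input. The number of states that one follower uses to reconstruct it is the order of the observer.

Distributed observers for continuous-time leaders were given in \cite{SH1} for static networks and in \cite{SH2} for switching ones. Liu and Huang \cite{LH} treated the leader (\ref{leader}) over directed jointly connected networks. Their observer has order $q$ and converges exponentially if the spectral radius of $S$ is at most one. Its adaptive version, in which only the followers that hear the leader have access to $S$, has order $q^2+q$. The restriction on $S$ can be removed by recording the age of each estimate \cite{MRBS}. Output-based observers for certain unstable continuous-time leaders were obtained recently in \cite{CLH}.

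All these designs place a full copy of the leader in every follower. This is costly when $q$ is large. For a general scalar periodic reference, for example, $q$ is the number of samples in one period. The copy also looks unavoidable, since the internal model principle demands it of diffusively coupled linear agents \cite{WSA}. Known order reductions for static sensor networks do not remove it. The design in \cite{HTWS} saves only the locally measured directions. The functional observer in \cite{MS} estimates, at every node, a whole invariant subspace of functionals containing the desired ones. Defining and finding the minimal order was left open in \cite{MS}.

In this paper, we study the minimal order for one leader and arbitrary jointly connected switching. Let $\tau$ be the length of the connectivity window. We assume that $N$, $\tau$ and $t$ are known, and we discard the decaying modes of $S$. Our observers are linear. Their gains are scheduled by tags that neighbors exchange. The tags take finitely many values, carry no information about $v$, and are not counted in the order.

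We first show that, if $Y_1=\cdots=Y_N=Y$, the least order equals
\begin{equation}\label{hdef}
h=\sum_{k=1}^{N}\frac{r(k\tau)-r((k-1)\tau)}{k}
\end{equation}
within a factor of $27$, where $r(s)=\rank\col(Y,YS,\ldots,YS^{s-1})$ and $r(0)=0$. For fixed $p$ and $\tau$, this is at most logarithmic in $q$, however large the network is. The leader's state is then stored by the network as a whole. For individual outputs and $q\ge p\tau$, we obtain order $O(\min\{Np\tau,\sqrt{pq\tau}\})$, with a matching lower bound for cyclic $S$ and almost all $Y_i$.

We then examine the role of the tags. For an observable output and a large network, an observer that has no tags, or whose followers all run the same rule, has order at least $q/2$. On the other hand, for fixed $p$ and $\tau$, a follower needs only $O(\sqrt{q\log q})$ numbers even if all tag entries are counted. The two lower bounds on the least order also limit the word length of arbitrary nonlinear observers.

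Several ideas come from other areas. Generic linear combinations labeled by their coefficients are standard in network coding \cite{KM,CWJ}, where very small relay buffers are known to suffice \cite{HM}. Spreading a controller over the nodes of a network appears in \cite{PSPM}. The difficulty here is that every node must also decode, on time, without room to collect a full set of equations. We handle it by Gaussian elimination through the Laplacian of whichever graph occurs. On a path, this is essentially Neville elimination \cite{GP}. Our dyadic schedule is related to pyramid broadcasting \cite{VI}, and the harmonic inequality in Lemma~\ref{lem-harmonic} is known from multilevel coding \cite{ABELS,YZ}.

Section~\ref{sec-lemmas} develops the elimination procedure, and Section~\ref{sec-obs} contains the order bounds. Section~\ref{sec-app} applies them to cooperative output regulation. Section~\ref{sec-ex} treats a formation problem, and Section~\ref{sec-con} concludes.

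\medskip
\noindent{\em Notation.} We write $\col(\cdot)$ for vertical stacking, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm and its induced norm. A real matrix is \emph{generic} if its entries are algebraically independent over $\QQ$. Every square submatrix of a generic matrix is nonsingular. The matrix $S$ is \emph{cyclic} if $(c,S)$ is observable for some row vector $c$.

\section{Some Technical Lemmas}\label{sec-lemmas}

Let $\Gb_{\sigma(t)}$ be a switching digraph\footnote{The graph terminology is collected in the Appendix.} on the nodes $0,1,\ldots,N$, with node $0$ as the leader. Fix an integer $T\ge0$ and put
\[
\tau=T+1,\qquad \beta=p\tau,\qquad \kappa=q/\beta .
\]
We use two assumptions.

\begin{Assumption}\label{ass-graph}
For every $t\ge0$, the union of $\Gb_{\sigma(t)},\ldots,\Gb_{\sigma(t+T)}$ contains a directed path from node $0$ to each other node.
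\end{Assumption}

\begin{Assumption}\label{ass-S}
Every eigenvalue of $S$ has modulus at least one.
\end{Assumption}

Let $\Sigma$ be the set of all switching signals satisfying Assumption~\ref{ass-graph}. Assumption~\ref{ass-S} only removes modes that decay exponentially and need no estimation. It implies that $S$ is invertible and that $\|S^{-t}\|$ grows at most polynomially.

\emph{Round} $k$ consists of the steps $t=k\tau,\ldots,k\tau+\tau-1$. A follower has \emph{registers}, whose contents depend linearly on the leader's state, and \emph{tags}, which are independent of it. It can read the registers and tags of its current neighbors. Only registers count as states.

A \emph{message} is a vector $\theta=Vv(0)$, where $V$ is fixed at the design stage. The rows of $V$ need not be independent. A follower that has node $0$ as a neighbor at time $t$ can use any part of $\theta$, since $\theta=VS^{-t}v(t)$.

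\begin{Definition}
The network \emph{holds} a message $\theta\in\RR^{Kb}$ with block size $b$ if each follower $i$ has a register $z_i=G_i\theta\in\RR^b$ with tag $G_i\in\RR^{b\times Kb}$, and $\col(G_1,\ldots,G_N)$ is generic.
\end{Definition}

\begin{Lemma}\label{lem-elim}
Under Assumptions~\ref{ass-graph} and \ref{ass-S}, suppose that at the start of a round the network holds $\col(\theta_1,\theta_2)$ with block size $b$, where $\theta_1\in\RR^b$. Then, with $2b$ states per follower, it can hold $\theta_2$ at the start of the next round.
\end{Lemma}

\begin{Proof}
Let $c_{ij}$ be the number of steps of the round at which $j$ is a neighbor of $i$. Define the $N\times N$ integer matrix $H$ by $H_{ii}=\sum_{j=0}^Nc_{ij}$ and $H_{ij}=-c_{ij}$ for $i\ne j$. As is well known, $H$ is nonsingular. Indeed, let $Hx=0$ and put $x_0=0$. If $|x_i|$ is maximal, then $x_j=x_i$ whenever $c_{ij}>0$. Following a path back to node $0$ gives $x_i=0$.

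Partition $G_i=[G_{i1}\ \ G_{i2}]$, where $G_{i1}$ is square and hence nonsingular. For the leader, put $z_0=\theta_1$, $G_{01}=I_b$ and $G_{02}=0$. Follower $i$ keeps $z_i$ and $G_i$ fixed during the round. In a second register and a second tag, it accumulates, one step at a time,
\begin{align}
z_i^+&=\sum_{j=0}^Nc_{ij}\left(G_{i1}^{-1}z_i-G_{j1}^{-1}z_j\right)\label{elim}\\
G_i^+&=\sum_{j=0}^Nc_{ij}\left(G_{i1}^{-1}G_{i2}-G_{j1}^{-1}G_{j2}\right).\notag
\end{align}
For all $j=0,\ldots,N$,
\begin{equation}\label{pivot}
G_{j1}^{-1}z_j=\theta_1+G_{j1}^{-1}G_{j2}\theta_2 .
\end{equation}
Thus $\theta_1$ cancels in (\ref{elim}), and $z_i^+=G_i^+\theta_2$. Moreover,
\[
\col(G_1^+,\ldots,G_N^+)=Q\,\col(G_{12},\ldots,G_{N2})
\]
where $Q=(H\otimes I_b)\diag(G_{11}^{-1},\ldots,G_{N1}^{-1})$.

Let $\mathbb F$ be the field generated by the entries of $G_{11},\ldots,G_{N1}$. The entries of $G_{12},\ldots,G_{N2}$ are algebraically independent over $\mathbb F$, and $Q$ is a nonsingular matrix over $\mathbb F$. An invertible linear substitution over $\mathbb F$ preserves algebraic independence over $\mathbb F$. Hence $\col(G_1^+,\ldots,G_N^+)$ is generic.
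\end{Proof}

The sums in (\ref{elim}) are completed in the last step of the round. In that same step, the result is written to whichever registers need it and the second register is cleared. Passing a result from one procedure to the next therefore takes no time.

\begin{Lemma}\label{lem-proc}
Under Assumptions~\ref{ass-graph} and \ref{ass-S}, let $\theta\in\RR^{Kb}$ be a message.
\begin{enumerate}
\item[(i)] (Loading) Starting from zero registers, the network can hold $\theta$ with block size $b$ after $N$ rounds, using $2b$ states per follower.
\item[(ii)] (Evaluation) Suppose that the network holds $\theta$ with block size $b$, and let $Z_1,\ldots,Z_N\in\RR^{d\times Kb}$ be arbitrary. Then every follower $i$ can obtain $Z_i\theta$ after $K$ rounds, using $2b+d$ states.
\end{enumerate}
\end{Lemma}

\begin{Proof}
\emph{Part (i).} Fix a generic matrix $[R_1\ \ R_2]$ with $R_1\in\RR^{Nb\times Nb}$ and $R_2\in\RR^{Nb\times Kb}$. The vector $w=-R_1^{-1}R_2\theta$ is a message, and
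\[
[R_1\ \ R_2]\col(w,\theta)=0 .
\]
Give follower $i$ the $i$th block row of $[R_1\ \ R_2]$ as its tag. With all registers equal to zero, the network then holds $\col(w,\theta)$. Applying Lemma~\ref{lem-elim} $N$ times removes $w$.

\emph{Part (ii).} The network eliminates the blocks of $\theta$ one per round. Let $\vartheta$ be the part that remains at the start of a round. Follower $i$ keeps an additional register $a_i\in\RR^d$ and a tag $\tilde Z_i$ such that
\begin{equation}\label{invariant}
Z_i\theta=a_i+\tilde Z_i\vartheta .
\end{equation}
Initially $a_i=0$ and $\tilde Z_i=Z_i$. Write $\tilde Z_i=[\tilde Z_{i1}\ \ \tilde Z_{i2}]$, where $\tilde Z_{i1}$ has $b$ columns. By (\ref{pivot}) applied to $\vartheta$, the local update
\[
a_i^+=a_i+\tilde Z_{i1}G_{i1}^{-1}z_i,\quad
\tilde Z_i^+=\tilde Z_{i2}-\tilde Z_{i1}G_{i1}^{-1}G_{i2}
\]
preserves (\ref{invariant}) when the first block of $\vartheta$ is removed. In the $K$th round, $G_{i2}$ and $\tilde Z_{i2}$ are empty, and the update gives $a_i^+=Z_i\theta$.
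\end{Proof}

\begin{Remark}
The duration of an evaluation does not depend on $N$. A follower far from the leader obtains $Z_i\theta$ before any information sent by the leader during the evaluation can reach it.
\end{Remark}

The last lemma is the subspace form of an inequality in \cite{ABELS,YZ}. We include its proof because the argument is used again later. For $J\subseteq\{1,\ldots,N\}$, write $\cW_J=\sum_{j\in J}\cW_j$.

\begin{Lemma}\label{lem-harmonic}
Let $\cW_1,\ldots,\cW_N$ be subspaces of dimension at most $n$. Let $\{0\}=\cU_0\subseteq\cU_1\subseteq\cdots\subseteq\cU_N$ be subspaces with $\cU_{|J|}\subseteq\cW_J$ for all $J$. Then $n\ge\sum_{k=1}^Nd_k/k$, where $d_k=\dim\cU_k-\dim\cU_{k-1}$.
\end{Lemma}

\begin{Proof}
For a subspace $\cU$, let $f_k(\cU)$ be the average of $\dim(\cU+\cW_J)-\dim\cU$ over all $J$ with $|J|=k$. Adding $\cW_j$ to a subspace raises its dimension by no more than adding it to a smaller subspace does. Averaging gives $f_{k+1}-f_k\le f_k-f_{k-1}$. As $f_0=0$, the ratio $f_k(\cU)/k$ is nonincreasing in $k$.

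Since $\cU_{k-1}\subseteq\cU_k\subseteq\cW_J$ when $|J|=k$,
\begin{equation}\label{chain}
f_k(\cU_{k-1})=d_k+f_k(\cU_k).
\end{equation}
Consequently, for $1\le k<N$,
\[
\frac{f_k(\cU_{k-1})}{k}\ge\frac{d_k}{k}+\frac{f_{k+1}(\cU_k)}{k+1}.
\]
Summing these inequalities and using $n\ge f_1(\cU_0)$ and $f_N(\cU_{N-1})\ge d_N$ gives the result.
\end{Proof}

\section{The Order of Distributed Observers}\label{sec-obs}

In this section, we define the class of observers and then bound its least order, first for a common output and then for individual outputs.

\subsection{The Class of Observers}

Let $\Nb_i(t)$ be the neighbor set of follower $i$, and consider
\begin{subequations}\label{obs}
\begin{align}
\xi_i(t+1)&=\sum_{j\in\Nb_i(t)\cup\{i\}}\Gamma_{ij}(t)\xi_j(t)\\
\hat y_i(t)&=M_i(t)\xi_i(t),\qquad i=1,\ldots,N
\end{align}
\end{subequations}
where $\xi_0=v$ and $\xi_1,\ldots,\xi_N\in\RR^n$. Put $\xi=\col(\xi_1,\ldots,\xi_N)$.

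Follower $i$ also has a tag $\lambda_i(t)$, which lies in a finite set and has a fixed initial value. The gains $\Gamma_{ij}(t)$ and the next tag $\lambda_i(t+1)$ are determined by $i$, $t$, $\Nb_i(t)$, and the current tags of follower $i$ and its neighbors. The gain $M_i(t)$ is determined by $i$, $t$ and $\lambda_i(t)$. For each $\sigma$, system (\ref{obs}) is thus a linear time-varying system. Let $\Phi(t,s)$ be its state transition matrix when $v=0$.

\begin{Definition}\label{def-obs}
System (\ref{obs}) is a \emph{distributed observer of order $n$} if there are $\alpha>0$ and $0<\gamma<1$ such that the following hold for all $\sigma\in\Sigma$. All gains have norm at most $\alpha$, and
\begin{align}
\|\Phi(t,s)\|&\le\alpha\gamma^{t-s},\qquad t\ge s\ge0\label{stable}\\
\|\hat y_i(t)-y_i(t)\|&\le\alpha\gamma^t\left(\|v(0)\|+\|\xi(0)\|\right)\label{track}
\end{align}
for all $i$, $t$, $v(0)$ and $\xi(0)$. It is \emph{deadbeat} if, for some $t_*$ independent of $\sigma$, we have $\Phi(t,s)=0$ for $t-s\ge t_*$ and $\hat y_i(t)=y_i(t)$ for $t\ge t_*$. The least order of a distributed observer is denoted by $n^*$.
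\end{Definition}

\begin{Remark}\label{rem-known}
When $S$ has spectral radius one, the nonadaptive observer of \cite{LH} with unit edge weights belongs to this class, with $n=q$ and no tags. For any $S$, each follower can propagate the most recent estimate of $v$ that it sees, as in \cite{MRBS}, with the age capped at $N\tau+1$ as its tag. Hence $n^*\le q$.
\end{Remark}

Our lower bounds rest on the following lemma. It says that any $k$ followers must together know their own outputs for the next $k\tau$ steps.

\begin{Lemma}\label{lem-cone}
Under Assumption~\ref{ass-S}, suppose that a distributed observer of order $n$ exists. Then there are subspaces $\cW_1,\ldots,\cW_N$ of $\RR^{1\times q}$, of dimension at most $n$, such that the rows of $Y_iS^s$ lie in $\cW_J$ whenever $i\in J$ and $0\le s<|J|\tau$.
\end{Lemma}

\begin{Proof}
Let $\xi(0)=0$ and let the digraph be the star at all times. Then $\xi(t)=P(t)v(t)$, where
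\[
P(t)=\sum_{s=0}^{t-1}\Phi(t,s+1)\col(\Gamma_{10}(s),\ldots,\Gamma_{N0}(s))S^{s-t}.
\]
By (\ref{stable}) and Assumption~\ref{ass-S}, $P(t)$ is bounded. Choose $t_m\to\infty$ such that $P(t_m)$ converges to some $\col(P_1,\ldots,P_N)$ with $P_i\in\RR^{n\times q}$. Let $\cW_i$ be the row space of $P_i$.

Fix $J=\{i_1,\ldots,i_k\}$ with $i_1=i$, and define $\sigma_m$ as follows. Before $t_m$, use the star. At the times $t_m+\tau-1,\ t_m+2\tau-1,\ldots$, use the path $0\to i_k\to\cdots\to i_1$ together with the edges from $0$ to the followers outside $J$. At all other times, use no edges. Then $\sigma_m\in\Sigma$.

For $s<k\tau$, the path is active at most $k-1$ times during the steps $t_m,\ldots,t_m+s-1$, whereas node $0$ is $k$ edges away from $i$. Hence
\begin{equation}\label{local}
\hat y_i(t_m+s)=\Delta_mP_J(t_m)v(t_m)
\end{equation}
where $P_J$ stacks the blocks of $P$ indexed by $J$. The matrices $\Delta_m$ are bounded because the gains are. Since (\ref{track}) holds for every $v(0)$,
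\[
\|\Delta_mP_J(t_m)-Y_iS^s\|\le\alpha\gamma^{t_m}\|S^{-t_m}\|\to0 .
\]
Any limit point $\Delta$ of $\Delta_m$ therefore satisfies $Y_iS^s=\Delta P_J$.
\end{Proof}

\subsection{A Common Output}

\begin{Theorem}\label{thm-common}
Under Assumptions~\ref{ass-graph} and \ref{ass-S}, let $Y_1=\cdots=Y_N=Y\ne0$, and let $h$ be given by (\ref{hdef}). Then
\begin{enumerate}
\item[(i)] every distributed observer has order at least $h$;
\item[(ii)] there is a deadbeat distributed observer of order at most $27h$, with $t_*=7N\tau$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Let $\cU_k$ be the row space of $\col(Y,YS,\ldots,YS^{k\tau-1})$, and let $d_k=r(k\tau)-r((k-1)\tau)$.

\emph{Part (i).} By Lemma~\ref{lem-cone}, $\cU_{|J|}\subseteq\cW_J$ for all $J$. Lemma~\ref{lem-harmonic} gives $n\ge h$.

\emph{Part (ii).} We proceed in four steps.

\emph{Step 1: Messages.} For $l\ge0$, let
\[
r_l=r(2^l\tau),\qquad b_l=\lceil r_l/2^l\rceil
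\]
and choose $V_l\in\RR^{2^lb_l\times q}$ with row space $\cU_{2^l}$. Let $L$ be the least nonnegative integer such that $2^L\ge N$ or $r_L=r(q)$. Put $N_0=2^{\lceil\log_2N\rceil}$, so that $2^L$ divides $N_0$. \emph{Epoch} $e$ consists of the rounds $eN_0,\ldots,(e+1)N_0-1$.

An \emph{interval of level} $l\le L$ is a set of rounds $I=\{a,\ldots,a+2^l-1\}$ with $a$ divisible by $2^l$. If $I$ lies in epoch $e$, define the message
\[
\theta_I=\begin{cases}V_l\,v(a\tau),& l<L\\ V_L\,v(eN_0\tau),& l=L.\end{cases}
\]
In both cases, $V_lv(a\tau)$ is a linear function of $\theta_I$. To check this for $l=L$, note that either $2^L=N_0$ and $a=eN_0$, or $r_L=r(q)$ and $\cU_{2^L}$ is invariant under right multiplication by $S$.

It follows that, for $l\ge1$, the messages $\theta_{I'}$ and $\theta_{I''}$ of the two halves of $I$ are linear functions of $\theta_I$. Likewise, the values of $y$ in round $k$ are linear functions of $\theta_{\{k\}}$. These linear maps can be chosen to be the same in every epoch.

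\emph{Step 2: Schedule.} Put $\delta_l=2^{l+1}-2$. The \emph{slot} of an interval $I$ of level $l$ is the set of rounds $I-\delta_l$. The slots of one level follow each other without overlap. We arrange that, throughout the slot of $I$, the network holds $\theta_I$ with block size $b_l$ in a buffer of level $l$.

At level $L$, all intervals of an epoch have the same message, and their slots form $N_0\ge N$ consecutive rounds. Load this message by Lemma~\ref{lem-proc}(i) in the preceding $N$ rounds. The loading and the buffer use $3b_L$ states.

For each $l<L$, fix a generic matrix $\col(G_1^{(l)},\ldots,G_N^{(l)})$ with $G_i^{(l)}\in\RR^{b_l\times2^lb_l}$. Let $I$ have level $l\ge1$. During the $2^l$ rounds of its slot, apply Lemma~\ref{lem-proc}(ii) to a copy of the buffered register, with $Z_i$ chosen so that
\[
Z_i\theta_I=\col\left(G_i^{(l-1)}\theta_{I'},\ G_i^{(l-1)}\theta_{I''}\right).
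\]
The result is ready at the start of round $a-\delta_l+2^l=a-\delta_{l-1}$, which is when the slot of $I'$ begins. Keep it in the buffer of level $l-1$ for the next $2^l$ rounds, which are the slots of $I'$ and $I''$. The evaluation uses $2b_l+2b_{l-1}$ states, and this buffer uses $2b_{l-1}$.

Since $\delta_0=0$, throughout round $k$ follower $i$ has $G_i\theta_{\{k\}}$ for a known square nonsingular $G_i$. It reads $y(t)$ from this register. The total order is
\begin{equation}\label{count}
n=3b_L+\sum_{l=1}^{L}(2b_l+4b_{l-1}).
\end{equation}

\emph{Step 3: Verification of Definition~\ref{def-obs}.} Run the schedule for every epoch whose loading starts at a positive time, and set unused registers and tags to zero. The computations of an epoch start from zero registers and fixed tags, use no data of other epochs, and last $N+\delta_L+N_0<7N$ rounds.

Each tag is therefore determined by the position in the schedule and by a bounded number of past digraphs, so it takes finitely many values. The same holds for the gains, since the messages of epoch $e$ are recovered from $v(t)$ through $S^{eN_0\tau-t}$, whose exponent is bounded. If $v=0$, then all registers of an epoch whose loading starts after time $s$ are zero, whatever $\xi(s)$ is. Hence $\Phi(t,s)=0$ for $t-s\ge7N\tau$. Finally, all epochs $e\ge3$ are run, and $3N_0<6N$. Thus $\hat y_i(t)=y(t)$ for $t\ge7N\tau$. As the gains are bounded, (\ref{stable}) and (\ref{track}) follow.

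\emph{Step 4: The order.} Since $r_l\le2r_{l-1}$, we have $b_l\le b_{l-1}$. Also, $b_0=d_1\le h$. For $l<L$, we have $2^l<N$ and $r_l<r(q)$. The function $r$ increases strictly until it reaches $r(q)$, so $r_l\ge2^l$ and $b_l\le2r_l/2^l$. Therefore,
\[
\sum_{l<L}b_l\le2\sum_{l<L}2^{-l}\sum_{k\le2^l}d_k\le4\sum_{k=1}^N\frac{d_k}{k}=4h .
\]
By (\ref{count}), $n\le3h+24h=27h$.
\end{Proof}

\begin{Remark}\label{rem-log}
Let $\kappa\ge1$ and $\mu=\min\{N,\kappa\}$. Since $d_k\le\beta$ and $\sum_kd_k\le q$,
\begin{equation}\label{hlog}
h\le\beta\int_0^\mu\frac{dx}{\lceil x\rceil}\le\beta(1+\ln\mu).
\end{equation}
If $r(s)=\min\{q,ps\}$, as for every observable scalar output, the first inequality is an equality and $h\ge\beta\ln(1+\mu)$. In that case, $n^*=\Theta(\beta(1+\log\mu))$.
\end{Remark}

\begin{Remark}\label{rem-modelfree}
The construction also works with $2^L=N_0$ and $b_l=\beta$, with $\theta_I$ equal to the list of all values of $y$ in the rounds of $I$. Its order is then $(6\lceil\log_2N\rceil+3)\beta$, whatever $q$ is, and $S$ and $Y$ enter only the gains $\Gamma_{i0}$. As with the adaptive observer of \cite{LH}, a follower needs the leader's model only while it hears the leader.
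\end{Remark}

\begin{Remark}
Genericity is used only to make finitely many determinants nonzero. These are rational functions of the chosen matrices and do not vanish identically. Almost every choice therefore works, and so does some rational choice.
\end{Remark}

\subsection{Individual Outputs}

When the followers need different outputs, the logarithm is replaced by a square root.

\begin{Theorem}\label{thm-indiv}
Under Assumptions~\ref{ass-graph} and \ref{ass-S}, let $\kappa\ge1$ and $\nu=\min\{N,\sqrt\kappa\}$. Then
\begin{enumerate}
\item[(i)] if $S$ is cyclic, then $n^*\ge\beta\lfloor\nu\rfloor$ for almost all $Y_1,\ldots,Y_N$;
\item[(ii)] for all $Y_1,\ldots,Y_N$, there is a deadbeat distributed observer of order $7\beta\lceil\nu\rceil$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
\emph{Part (i).} Let $k=\lfloor\nu\rfloor$. Consider the $k^2\beta\le q$ rows of the matrices $Y_iS^s$ with $i\le k$ and $0\le s<k\tau$. Suppose first that $(c,S)$ is observable and that $\col(Y_1,\ldots,Y_k)$ has the rows $cS^{jk\tau}$, $0\le j<kp$. The rows under consideration are then $c,cS,\ldots,cS^{k^2\beta-1}$, which are independent. Some maximal minor is thus a nonzero polynomial in the $Y_i$, and the rows are independent for almost all $Y_i$. Lemma~\ref{lem-cone} with $J=\{1,\ldots,k\}$ gives $kn\ge k^2\beta$.

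\emph{Part (ii).} Let $K=\lceil\nu\rceil$ and $b=K\beta$. Use epochs of $N_0=K\lceil N/K\rceil$ rounds, divided into batches of $K$ rounds. The map from the leader's state at the start of an epoch to all outputs of all followers in that epoch has rank at most $\min\{q,NN_0\beta\}$. If $\nu=N$, then $NN_0\beta=Kb$. Otherwise, $q\le K^2\beta=Kb$. In both cases, these outputs are linear functions of one message $\theta\in\RR^{Kb}$.

Keep $\theta$ in a buffer, with block size $b$, during the $N_0$ rounds that start $K$ rounds before the epoch. Load it in the preceding $N$ rounds. This takes $3b$ states.

The outputs of follower $i$ in one batch form a vector $Z_i\theta\in\RR^b$. Compute it by Lemma~\ref{lem-proc}(ii) in the $K$ rounds before the batch, using $3b$ states. Keep it in $b$ further states during the batch. The order is $7b$, and Definition~\ref{def-obs} is verified as in Step 3 above.
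\end{Proof}

\begin{Remark}
If $\kappa\le1$ and $S$ is cyclic, the argument of Part (i) with $J=\{1\}$ and Remark~\ref{rem-known} give $n^*=q$ for almost all $Y_i$. In this setting, a saving is possible only when $q>p\tau$.
\end{Remark}

\subsection{The Role of the Tags}

Our observers differ from the nonadaptive observer of \cite{LH} in two structural ways: they use tags, and different followers use different gains. Both features are needed.

\begin{Theorem}\label{thm-needed}
Under Assumptions~\ref{ass-graph} and \ref{ass-S}, let $(Y_1,S)$ be observable, and consider a distributed observer of order $n$.
\begin{enumerate}
\item[(i)] If it has no tags and $N\ge2$, then $n\ge q/2$.
\item[(ii)] Suppose that, under the constant star, all followers use the same gains $\Gamma_{ii}(t)$ and $\Gamma_{i0}(t)$, as they do when they run the same rule from the same initial tag. If $N\tau\ge q$, then $n\ge q$.
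\end{enumerate}
\end{Theorem}

\begin{Proof}
We use the notation of the proof of Lemma~\ref{lem-cone}.

\emph{Part (i).} Let $\Gb^{00}$ be the star. Obtain $\Gb^{10}$ from it by replacing the edge $0\to1$ with $2\to1$. Obtain $\Gb^{01}$ by replacing $0\to2$ with $1\to2$, and $\Gb^{11}$ by making both replacements. Let $\Psi^{00}(t),\ldots,\Psi^{11}(t)$ be the corresponding one-step matrices for the state $\col(v,\xi)$. Without tags, the block row of follower $i$ depends only on $t$ and $\Nb_i(t)$. Hence
\begin{equation}\label{affine}
\Psi^{11}(t)=\Psi^{10}(t)+\Psi^{01}(t)-\Psi^{00}(t).
\end{equation}

Use the star before $t_m$ and $\Gb^{11}$ from then on. This signal is not in $\Sigma$, but every sequence of the other three digraphs is. Expanding the transition matrix by (\ref{affine}) expresses $\hat y_1(t_m+s)-y_1(t_m+s)$ as a signed sum of $3^s$ errors that obey (\ref{track}). Its norm is therefore at most $3^s\alpha\gamma^{t_m}\|v(0)\|$.

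Under $\Gb^{11}$, followers $1$ and $2$ hear only each other, and their gains are bounded by (\ref{affine}). So (\ref{local}) holds with $i=1$ and $J=\{1,2\}$ for every fixed $s$. Letting $m\to\infty$ shows that the rows of $Y_1S^s$ lie in $\cW_1+\cW_2$ for all $s$. Thus $2n\ge q$.

\emph{Part (ii).} All blocks of $P(t)$ coincide, so $\cW_1=\cdots=\cW_N$. By Lemma~\ref{lem-cone} with $J=\{1,\ldots,N\}$, this subspace contains the rows of $Y_1S^s$ for all $s<q$. Thus $n\ge q$.
\end{Proof}

The tags in Theorems~\ref{thm-common} and \ref{thm-indiv} may have more than $q$ entries. The next theorem shows that a follower can do without a copy of the leader even when these entries are counted.

\begin{Theorem}\label{thm-all}
Under Assumptions~\ref{ass-graph} and \ref{ass-S}, let $\kappa\ge1$ and $\Lambda=1+\log_2\kappa$. For all $N$ and all $Y_1,\ldots,Y_N$, there is a deadbeat distributed observer in which the state and the tag of each follower together have at most $34\sqrt{\beta q\Lambda}$ scalar entries.
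\end{Theorem}

\begin{Proof}
Choose $K=2^L$ with $K\le\sqrt{\kappa\Lambda}<2K$, and let $b=\lceil q/K\rceil$. Use epochs of $KN$ rounds. Pad the leader's state at the start of an epoch with zeros, and split it into blocks $w_0,\ldots,w_{K-1}\in\RR^b$. For an interval $I$ of level $l\le L$ in this epoch, let $\theta_I$ be the stack of the blocks $w_{k\bmod K}$, $k\in I$.

Run the schedule of Theorem~\ref{thm-common} with $b_l=b$ and $G_i^{(l)}=g_i^{(l)}\otimes I_b$ for $l\le L$, where $\col(g_1^{(l)},\ldots,g_N^{(l)})\in\RR^{N\times2^l}$ is generic. Each evaluation is carried out as $b$ parallel instances of Lemma~\ref{lem-proc}(ii) with block size one, one for each coordinate of the blocks. These instances have identical tags. Level $l\ge1$ thus needs at most $4\cdot2^l$ tag entries: the current row $G_i$, the partial sum for $G_i^+$, and the two rows of $\tilde Z_i$. The buffers have constant coefficients and need no tags.

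Replace Lemma~\ref{lem-proc}(i) by the following loading procedure. Each block $w_k$ in turn is flooded for $N$ rounds. A one-bit tag records whether a follower has the block, and a follower without it copies it from any neighbor that has it. By Assumption~\ref{ass-graph}, each round informs a new follower until all are informed. On first receiving $w_k$, follower $i$ multiplies it by the corresponding entry of $g_i^{(L)}$ and adds it to an accumulator. This uses $2b$ states and $KN$ rounds.

In round $k$, every follower now obtains $w_{k\bmod K}$ from its buffer of level $0$. During each interval of level $L$, it therefore sees all the blocks, and it accumulates its $K\beta$ output values for the next such interval. The accumulator and an output buffer use $2K\beta$ states. Definition~\ref{def-obs} is verified as before.

The tags have at most $8K$ entries in all. By (\ref{count}), the total number of entries is at most
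\[
(6L+3)b+2K\beta+8K\le(6L+3)\frac qK+16K\beta
\]
where we used $b\le q/K+1$ and $6L+3\le6K$. Since $\Lambda\le\kappa^2$, we have $2L\le3\log_2\kappa$ and hence $6L+3\le9\Lambda$. Finally, $q/K\le2\sqrt{\beta q/\Lambda}$ and $K\beta\le\sqrt{\beta q\Lambda}$. The total is at most $34\sqrt{\beta q\Lambda}$.
\end{Proof}

Another way to account for the tags is to count bits. Consider leader trajectories that obey a fixed bound, and round the registers of a deadbeat observer to a grid proportional to $\epsilon$. The gains are bounded and each rounding error disappears after $t_*$ steps. Accuracy $\epsilon$ is therefore obtained with $n\log_2(1/\epsilon)+O(1)$ bits per follower, tags included. In this measure, our lower bounds hold for nonlinear observers too.

\begin{Proposition}\label{prop-bits}
In the setting of Theorem~\ref{thm-common}(i) or Theorem~\ref{thm-indiv}(i), let $\underline n$ be the lower bound stated there. Replace the maps in (\ref{obs}) by arbitrary deterministic functions of the same local information, with fixed initial values. Let the whole memory of each follower take at most $2^B$ values. Suppose that, for some $t_0$ and $0<\epsilon<1$,
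\[
\|\hat y_i(t)-y_i(t)\|\le\epsilon,\qquad t_0\le t<t_0+N\tau
\]
for all $i$, all $\sigma\in\Sigma$ and all $v(t_0)\in[0,1]^q$. Then $B\ge\underline n\log_2(1/\epsilon)-O(1)$, where the constant depends only on $S$, the $Y_i$, $N$ and $T$.
\end{Proposition}

\begin{Proof}
Use the star before $t_0$, and let $v(t_0)$ be uniform on the cube. Let $\zeta_J$ be the memories of the followers in $J$ at time $t_0$, and let $\mathsf H$ denote entropy in bits. For a fixed matrix $Z$ of rank $\varrho$, round $Zv(t_0)$ entrywise to multiples of $\epsilon$. The result takes $O(\epsilon^{-\varrho})$ values, each with probability $O(\epsilon^\varrho)$. Its entropy is therefore $\varrho\log_2(1/\epsilon)+O(1)$.

The signals in the proof of Lemma~\ref{lem-cone} show that $\zeta_J$ determines $y_i(t_0+s)$ within $\epsilon$ for all $i\in J$ and $0\le s<|J|\tau$. The rounded values of these outputs thus have entropy $O(1)$ given $\zeta_J$. In the setting of Theorem~\ref{thm-indiv}, taking $J=\{1,\ldots,k\}$ with $k=\lfloor\nu\rfloor$ gives $kB\ge k^2\beta\log_2(1/\epsilon)-O(1)$.

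In the setting of Theorem~\ref{thm-common}, let $\eta_k$ be the rounded values of $y(t_0),\ldots,y(t_0+k\tau-1)$. Let $f_k(\eta)$ be the average of $\mathsf H(\zeta_J\mid\eta)$ over $|J|=k$. Since conditioning reduces entropy, $f_k(\eta)$ is again concave in $k$, with $f_0=0$. By the chain rule, (\ref{chain}) becomes
\[
f_k(\eta_{k-1})=d_k\log_2(1/\epsilon)+f_k(\eta_k)+O(1).
\]
The summation in Lemma~\ref{lem-harmonic} now gives $B\ge h\log_2(1/\epsilon)-O(1)$.
\end{Proof}

\section{An Application}\label{sec-app}

We now revisit the cooperative output regulation problem, which was solved in \cite{LH} with controllers of order $q$.

\subsection{Problem Formulation}

For $i=1,\ldots,N$, let follower $i$ be the plant
\begin{align}\label{plant}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t)+E_iv(t)\notag\\
e_i(t)&=C_ix_i(t)+D_iu_i(t)+F_iv(t)
\end{align}
with input $u_i\in\RR^p$ and regulated output $e_i$. We consider control laws
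\begin{equation}\label{law}
u_i(t)=K_{xi}x_i(t)+\hat y_i(t)
\end{equation}
where $\hat y_i$ is generated by a system of the form (\ref{obs}). The order of the control law is the order of that system.

\begin{Problem}\label{prob}
Given $N$ and $T$, find a control law (\ref{law}) such that, for all $\sigma\in\Sigma$ and all initial states, every $e_i(t)$ tends to zero exponentially, and the closed-loop state is bounded whenever $v$ is bounded.
\end{Problem}

We need the two standard assumptions that are also made in \cite{LH}.

\begin{Assumption}\label{ass-stab}
Each pair $(A_i,B_i)$ is stabilizable.
\end{Assumption}

\begin{Assumption}\label{ass-reg}
For each $i$, there are matrices $X_i$ and $U_i$ with $X_iS=A_iX_i+B_iU_i+E_i$ and $C_iX_i+D_iU_i+F_i=0$.
\end{Assumption}

\subsection{Solvability with Low Order}

\begin{Theorem}\label{thm-reg}
Under Assumptions~\ref{ass-graph} to \ref{ass-reg}, let $q\ge p\tau$. For every $N$, Problem~\ref{prob} is solvable by a control law of order at most $14\sqrt{pq\tau}$. If the plants (\ref{plant}) are identical, it is solvable by one of order at most $27p\tau(1+\ln(q/(p\tau)))$.
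\end{Theorem}

\begin{Proof}
Choose $K_{xi}$ such that $A_i+B_iK_{xi}$ is Schur, and put $Y_i=U_i-K_{xi}X_i$. For identical plants, make the same choices for all $i$. Take the deadbeat observer of Theorem~\ref{thm-indiv} or Theorem~\ref{thm-common}, respectively. (No observer is needed if all $Y_i$ vanish.) The stated orders follow from $\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$ and (\ref{hlog}).

With $\tilde x_i=x_i-X_iv$, Assumption~\ref{ass-reg} gives, for $t\ge t_*$,
\begin{align*}
\tilde x_i(t+1)&=(A_i+B_iK_{xi})\tilde x_i(t)\\
e_i(t)&=(C_i+D_iK_{xi})\tilde x_i(t).
\end{align*}
Hence $e_i(t)\to0$ exponentially. If $v$ is bounded, so is $x_i=\tilde x_i+X_iv$, and so is $\xi$ by (\ref{stable}) and the bound on the gains.
\end{Proof}

\begin{Remark}
For large networks, neither growth rate in $q$ can be improved if the bounds are required to be uniform as in Definition~\ref{def-obs}. Take the plants $x_i(t+1)=u_i(t)$, $e_i=x_i-Y_iv$. A control law of order $n$ with bounded gains that stabilizes and regulates them exponentially, uniformly over $\Sigma$, yields a distributed observer with state $\col(x_i,\xi_i)$ and output $x_i$. The lower bounds of Theorems~\ref{thm-common} and \ref{thm-indiv} then apply to $n+p$.
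\end{Remark}

\section{An Example}\label{sec-ex}

Consider the planar double-integrator robots of \cite{LH}, with the gain $K_{xi}=[-0.7\ \ {-1.9}]\otimes I_2$ used there. The switching signal in that example has period $8$, so we take $T=7$, but we allow every signal in $\Sigma$.

Let the formation follow an arbitrary closed path $x_0(t)\in\RR^2$ with a period of $8192$ samples. Then $v(t)=\col(x_0(t),\ldots,x_0(t+8191))$ and $S=S_0\otimes I_2$, where $S_0$ is a cyclic shift. We have $q=16384$, $p=2$, $\beta=16$ and $\kappa=1024$. All robots need the signal
\[
y(t)=x_0(t+2)-0.1x_0(t+1)-0.2x_0(t).
\]
The roots of $z^2-0.1z-0.2$ are $0.5$ and $-0.4$, which are not eigenvalues of $S_0$. Hence $r(s)=\min\{q,2s\}$.

Theorem~\ref{thm-common}(i) and formula (\ref{count}) give the following orders per robot, with tags not counted.

\begin{center}
\begin{tabular}{lccc}
\hline
 & Lower bound & Order (\ref{count}) & Order in \cite{LH}\\
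\hline
$N=4$ & 34 & 240 & 16384\\
$N\ge1024$ & 121 & 1008 & 16384\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec-con}

We have determined, up to a constant factor, the least order of a tag-scheduled distributed observer over jointly connected switching networks with known $N$ and $T$. For a common output, it is the harmonic sum (\ref{hdef}). For almost all individual outputs of a cyclic leader with $q\ge p\tau$, it is $\Theta(\min\{Np\tau,\sqrt{pq\tau}\})$. The same observers reduce the controller order in cooperative output regulation. These results concern the variables that a follower stores and exchanges. We have not bounded the size of the gain tables or their numerical conditioning, and both deserve further study.

\section*{Appendix}

A digraph on $\{0,1,\ldots,N\}$ is a set of edges $j\to i$ with $j\ne i$. If $j\to i$ is an edge, then $j$ is a neighbor of $i$, and we say that $i$ hears $j$. The union of several digraphs has all their edges. The star is the digraph whose edges are $0\to i$, $i=1,\ldots,N$. A switching signal $\sigma$ selects any one digraph $\Gb_{\sigma(t)}$ at each time $t$, with no dwell-time restriction, and $\Nb_i(t)$ is the set of neighbors of $i$ in that digraph. Edges into node $0$ have no effect.

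\end{document}
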